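# Joint Normal Chance Constraints at Level One Half or More: a Quasi-Polynomial Approximation Scheme and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study joint linear chance constraints with normal coefficients, arbitrary correlations and any number $m$ of rows, at a probability level $1-\eta\ge 1/2$. These problems are nonconvex in general. We give a randomized method which, for any budget not below the optimal value, finds a solution within that budget. With probability at least $1-\eta-\varepsilon$, this solution satisfies all rows up to $\varepsilon$ times a given bound on their standard deviations. For fixed $\varepsilon$, the method solves quasi-polynomially many convex subproblems. In the bilinear model of Cheng, Gicquel and Lisser with normal data, no tolerance on the rows is needed if the common noise carries a fixed share of the variance of each row. Conversely, under the randomized exponential time hypothesis, this model has no polynomial-time approximation scheme, and the power of the logarithm in the quasi-polynomial bound must grow polynomially in $1/\varepsilon$.

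## 1 Introduction

The subject of this paper is the problem

$$f^*:=\min\ f(x) \tag{1a}$$
$$(CCP)\qquad s.t.\quad p_0(x):=\mathbb P\{A(x)\xi\le b(x)\}\ge 1-\eta \tag{1b}$$
$$x\in X, \tag{1c}$$

where $X\subset R^n$ is compact and convex, $f:R^n\to R$ is convex, $A(x)\in R^{m\times d}$ and $b(x)\in R^m$ are affine in $x$, and $\xi\in R^d$ is standard normal. Every joint linear chance constraint whose technology matrix and right-hand side are jointly normal has this form.

The model goes back to Miller and Wagner [23]. It is convex if $m=1$ and $\eta\le1/2$ [20], or if only the right-hand side is random [27]. Further convexity results need special dependence structures or high probability levels [16, 27, 29], and independent rows admit conic bounds [9]. For the general case, the scenario approach [6] and safe convex approximations [25] are tractable but conservative. Sample average approximation (SAA) [22] is consistent but leads to mixed integer programs. Hinge-loss, rescaled CVaR and difference-of-convex methods [19, 7, 21] improve the solutions without reaching a global optimum in general. An approximation scheme is known for a single row with independent Bernoulli coefficients [12]. We know of none for (1) when $m$, $n$ and $d$ all grow.

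Cheng, Gicquel and Lisser [8] proposed partial sample average approximation (PSAA), which splits the random vector into two independent parts and thereby avoids binary variables. Their main application is a bilinear problem in which one independent noise enters every row. They proved that PSAA is consistent, and that it is convex under a condition on concave points. This leaves open whether such a splitting makes global optimization tractable when that condition fails.

We answer this question for normal data and $\eta\le1/2$.

- Problem (1) can be solved up to $\varepsilon$ in the probability and $\varepsilon$ in the normalized rows with a number of convex subproblems equal to a polynomial times $\exp\big((\varepsilon^{-1}\log m)^{O(\varepsilon^{-8})}\big)$ (Theorem 1).
- In the bilinear model of [8], a common noise of fixed relative size removes the tolerance on the rows (Corollary 1). With neither noise nor tolerance, the problem is NP-hard (Proposition 1).
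- Under the randomized exponential time hypothesis, that bilinear model cannot be approximated in time $\exp\big((\log S)^{c\varepsilon^{-1/18}}\big)$ for small $\varepsilon$, where $S$ is the input length (Theorem 2).

Section 2 recalls SAA and PSAA. Section 3 describes the method and Section 4 analyzes it. Section 5 treats bilinear constraints, Section 6 proves the lower bound, and Section 7 concludes.

## 2 SAA and PSAA methods

Let $a_j(x)^T$ be the rows of $A(x)$, and put $G(x,\xi):=\max_j\{a_j(x)^T\xi-b_j(x)\}$. Given scenarios $\hat\xi^1,\dots,\hat\xi^N$, SAA imposes $G(x,\hat\xi^t)\le My_t$, where $M$ is large, $y_t$ is binary and $\sum_ty_t\le\eta N$. Thus it searches for an allowance for violation that depends on the whole scenario.

PSAA writes $\xi=(\xi_1,\xi_2)$ and imposes

$$\mathbb P\{G(x,\hat\xi_1^t,\xi_2)\le0\}\ge y_t,\quad t=1,\dots,N,\qquad \sum_t y_t\ge(1-\eta)N .$$

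Here the allowance depends on $\xi_1$ only. We keep this feature, and let the method choose the splitting.

Suppose that we knew the violation $g(\xi)=G(x^*,\xi)_+$ of an optimal solution. The convex function $\mathbb E(G(x,\xi)-g(\xi))_+$ would vanish at $x^*$, and all its zeros would satisfy (1b). There are too many such functions $g$ to enumerate. We will show that it suffices to enumerate functions of a projection of $\xi$ of polylogarithmic dimension, which the convex problems themselves reveal. The choice $g=0$ gives the hinge-loss approximation studied in [19].

## 3 Approximation with an adaptive splitting

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\mathbf e_m$ is the all-ones vector. By repeating rows we may take $m\ge3$.

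**Assumption 1.** *We have $0<\eta\le1/2$, and $|a_j(x)|\le1$ for all $j$ and all $x\in X$.*

The second condition only fixes the units. It holds once each row is divided by an upper bound on its standard deviation over $X$.

Fix an accuracy $\varepsilon\in(0,1/2]$ and a budget $t\in R$. Set

$$\delta=\frac1{\lceil 34/\varepsilon^2\rceil},\qquad D=\delta^{-2},\qquad \gamma=\frac{\log(m+1)}{\delta},\qquad B=\sqrt{2\log(m/\delta)},$$
$$k_0=D\lceil D(2\gamma D)^{2D}\rceil,\qquad \lambda=\frac1{8\gamma^2D^4k_0},\qquad \Gamma=\gamma m(4+B^2).$$

We work on the compact convex set

$$\mathcal K:=\{u=(A,\beta):\ A=A(x),\ \beta\le b(x),\ 0\le\beta\le B\mathbf e_m\ \text{ for some }x\in X\text{ with }f(x)\le t\}.$$

Each $u$ is stored with such an $x$, and we write $\ell_j(u,\xi):=a_j^T\xi-\beta_j$. A *convex subproblem* is a Euclidean projection onto $\mathcal K$. It is a convex quadratic program if $X$ is a polytope and $f$ is linear. If $\mathcal K$ is empty, the method returns nothing.

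For a subspace $V$, the polynomials of degree at most $D$ in $\Pi_V\xi$ have an orthonormal Hermite basis with $N_V\le(1+\dim V)^D$ elements. Let $\mathcal N(V)$ be the finite set of these polynomials whose coefficients are multiples of $\delta/N_V$ in $[-1,1]$. For $g\in\mathcal N(V)$, define the convex function

$$L_g(u):=\frac1\gamma\,\mathbb E\log\Big(1+\sum_{j=1}^me^{\gamma(\ell_j(u,\xi)-g(\xi))}\Big)$$

and the weights

$$w_j(\xi):=\frac{e^{\gamma(\ell_j(u,\xi)-g(\xi))}}{1+\sum_le^{\gamma(\ell_l(u,\xi)-g(\xi))}}\quad(1\le j\le m),\qquad w_0:=1-\sum_{j\ge1}w_j. \tag{2}$$

**Definition 1 (Adaptive splitting method)** Build a tree of depth $D$ whose root carries the subspace $\{0\}$. A node of depth less than $D$ with subspace $V$ has one child for each $g\in\mathcal N(V)$, computed as follows.

(a) Find $u=(A,\beta)\in\mathcal K$ with $L_g(u)\le\min_{\mathcal K}L_g+\delta^2/(2\Gamma)$. Record the corresponding $x$ as a candidate.

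(b) Compute sample averages $\hat w_j$ of the weights (2) with $\sum_{j\ge1}|\hat w_j-\mathbb Ew_j|\le\lambda$. The subspace $V'$ of the child is spanned by $V$ and the eigenvectors of $\sum_{j\ge1}\hat w_ja_ja_j^T$ with eigenvalue greater than $\lambda$.

Finally, estimate $\mathbb P\{G(x,\xi)\le\varepsilon\}$ within $\varepsilon/4$ for each candidate. Return any candidate whose estimate is at least $1-\eta-3\varepsilon/4$.

The matrix in (b) has trace at most one. Hence $\dim V'\le\dim V+1/\lambda$, and

$$\mathbb E\sum_{j\ge1}w_j(\xi)\,(a_j^Tz)^2\le2\lambda|z|^2\qquad\text{for all }z\perp V'. \tag{3}$$

## 4 Theoretical results

### 4.1 Structure of violation functions

**Definition 2 (Violation function)** A *violation function* has the form $H(\xi)=\max\{0,\max_{j\le m}(a_j^T\xi-b_j)\}$ with $|a_j|\le1$. For a subspace $Z$, we put $H^Z(\xi):=H(\xi-\Pi_Z\xi)$.

A violation function is convex, nonnegative and 1-Lipschitz, and $H^Z$ is again a violation function. We use the Wiener–Hermite expansion $h=\sum_rh_r$ and Wick products as in [18]. If $h$ is 1-Lipschitz, then $\sum_r r\|h_r\|_2^2=\mathbb E|\nabla h|^2\le1$, so

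$$\Big\|h-\sum_{r\le D}h_r\Big\|_2\le\delta. \tag{4}$$

The first lemma says that deleting part of the randomness cannot lower a probability that is at least one half. This is a known consequence of Ehrhard's inequality (see, e.g., [11]). That inequality [14] states that $K\mapsto\Phi^{-1}(\mathbb P\{\xi\in K\})$ is concave under Minkowski combinations of convex sets.

**Lemma 1** *Let $H$ be a violation function with $\mathbb P\{H=0\}\ge1/2$. Then $b\ge0$, $\|H\|_2\le1$, and $\mathbb P\{H^Z=0\}\ge\mathbb P\{H=0\}$ for every subspace $Z$.*

*Proof.* Each row holds with probability at least $1/2$, so $b_j\ge0$. Gaussian isoperimetry gives $\mathbb P\{H>s\}\le1-\Phi(s)$ for $s\ge0$, whence $\|H\|_2\le1$.

For the last claim we may assume $b>0$, by increasing $b$ and passing to the limit. For $z\in Z$, let $F(z):=\mathbb P\{H(\xi-\Pi_Z\xi+z)=0\}$. We must show that $F(0)\ge\mathbb EF(\Pi_Z\xi)$, so assume $F(0)<1$. Then some $a_j$ lies outside $Z$, and $F<1$ everywhere. Also $F>0$ near the origin.

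By Ehrhard's inequality, $\Phi^{-1}\circ F$ is concave. Let $q$ be its value and $v$ a supergradient at the origin. Then

$$\tfrac12\le\mathbb EF(\Pi_Z\xi)\le\mathbb E\Phi(q+v^T\xi)=\Phi\big(q/\sqrt{1+|v|^2}\big).$$

Thus $q\ge0$, and the right-hand side is at most $\Phi(q)=F(0)$. $\square$

The next lemma is close in spirit to the sparsification of Gaussian suprema in [13]. We need only a subspace, but its dimension must be polylogarithmic in $m$. The proof combines the smooth maximum, as used in [10], with Maurey's sampling argument [26].

**Lemma 2** *For every violation function $H$ there is a subspace $U$, spanned by at most $k_0$ of the vectors $a_j$, such that $\|H-\mathbb E[H\mid\Pi_U\xi]\|_2\le3\delta$.*

*Proof.* Add the row $a_0=0$, $b_0=0$. Let $\Lambda(y):=\gamma^{-1}\log\sum_{j=0}^me^{\gamma y_j}$ and $h(\xi):=\Lambda(A\xi-b)$. Then $0\le h-H\le\delta$, and $h$ is 1-Lipschitz, so (4) holds.

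The numbers $\pi_j=\partial_j\Lambda$ form a probability vector, and $\partial_l\pi_j=\gamma(\pi_j\mathbb I(j=l)-\pi_j\pi_l)$. By induction, the array of $r$-th derivatives of $\Lambda$ is $\gamma^{r-1}$ times a signed sum of at most $2^{r-1}(r-1)!$ probability distributions on index tuples. Each of them is a product of indicators and at most $r$ factors $\pi_j$. Hence the numbers $c_{j_1\dots j_r}:=\mathbb E\,\partial_{j_1}\cdots\partial_{j_r}\Lambda(A\xi-b)$ satisfy

$$\sum|c_{j_1\dots j_r}|\le(2\gamma)^{r-1}(r-1)!.$$

Gaussian integration by parts gives

$$h_r=\frac1{r!}\sum c_{j_1\dots j_r}\ {:}(a_{j_1}^T\xi)\cdots(a_{j_r}^T\xi){:}\ .$$

Each Wick product has $L^2$ norm at most $\sqrt{r!}$ and is a function of its $r$ linear forms. Therefore $\sum_{1\le r\le D}h_r$ is a convex combination of functions of norm at most $(2\gamma D)^D$, each depending on at most $D$ of the forms $a_j^T\xi$.

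Draw $\lceil D(2\gamma D)^{2D}\rceil$ terms independently from this combination. The expected squared $L^2$ error of their average is at most $1/D=\delta^2$. Fix a draw with error at most $\delta$, and let $U$ be spanned by the vectors that it uses. Adding the constant $h_0$ gives a function of $\Pi_U\xi$ within $3\delta$ of $H$. The conditional expectation is at least as close. $\square$

We cannot expect to find the subspace $U$ of an optimal solution. The following lemma deletes the directions that have not been found.

**Lemma 3** *Let $H$ be a violation function with $\|H\|_2\le1$, and let $V$ be any subspace. There are a subspace $Z\perp V$ with $\dim Z\le Dk_0$ and a polynomial $g\in\mathcal N(V)$ such that $\|H^Z-g\|_2\le6\delta$.*

*Proof.* Write $\mathbb E_W$ for conditional expectation given $\Pi_W\xi$. Start with $Z=\{0\}$. Lemma 2, applied to $H^Z$, gives a subspace $U\perp Z$. Let $Z':=(V+U)\cap V^\perp$. It is orthogonal to $Z$ and has dimension at most $k_0$. We stop if

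$$\|\mathbb E_{V+U}H^Z-\mathbb E_VH^Z\|_2\le\delta. \tag{5}$$

Otherwise, put $\bar H:=\mathbb E_{Z'^\perp}H^Z$. Jensen's inequality gives $0\le H^{Z+Z'}\le\bar H$. By independence, $\mathbb E_{V+U}\bar H=\mathbb E_VH^Z$. The failure of (5) therefore implies $\|H^Z-\bar H\|_2>\delta$, and

$$\|H^{Z+Z'}\|_2^2\le\|\bar H\|_2^2=\|H^Z\|_2^2-\|H^Z-\bar H\|_2^2<\|H^Z\|_2^2-\delta^2 .$$

Replace $Z$ by $Z+Z'$ and repeat. There are at most $D$ replacements.

At termination, (5) and Lemma 2 give $\|H^Z-\mathbb E_VH^Z\|_2\le4\delta$. The function $\mathbb E_VH^Z$ is 1-Lipschitz and has norm at most one. Truncating it at degree $D$ costs at most $\delta$ by (4), and rounding its coefficients costs at most $\delta$. $\square$

### 4.2 Guarantee of the method

We count real arithmetic operations, evaluations of elementary functions, normal samples, eigendecompositions and convex subproblems as operations.

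**Theorem 1** *Let Assumption 1 hold, and let $\varepsilon,\alpha\in(0,1/2]$ and $t\in R$. The method of Definition 1, with independent repetitions, can be run in*

$$\mathrm{poly}\big(n,m,d,\log(1/\alpha)\big)\cdot\exp\big((\varepsilon^{-1}\log m)^{C\varepsilon^{-8}}\big) \tag{6}$$

*operations, where $C$ is an absolute constant, so that the following holds with probability at least $1-\alpha$. If $f^*\le t$, a point is returned. Any returned point $\hat x$ satisfies*

$$\hat x\in X,\qquad f(\hat x)\le t,\qquad\mathbb P\{A(\hat x)\xi\le b(\hat x)+\varepsilon\mathbf e_m\}\ge1-\eta-\varepsilon .$$

*Proof.* Suppose that $x^*$ is feasible and $f(x^*)\le t$. Let $H:=G(x^*,\cdot)_+$. By Lemma 1, the point $u^*:=(A(x^*),\beta^*)$ with $\beta_j^*=\min\{b_j(x^*),B\}$ belongs to $\mathcal K$.

We follow one path of the tree, starting from $V_0=\{0\}$. Given $V_i$, Lemma 3 provides $Z_i\perp V_i$ and $g_i\in\mathcal N(V_i)$ with

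$$\|H^{Z_i}-g_i\|_2\le6\delta. \tag{7}$$

Move to the child indexed by $g_i$, and denote its data by $u_i$, $x_i$, $w^i$ and $V_{i+1}$. Assume for now that (a) and (b) succeed along this path. We regard these data as fixed and take expectations over a fresh vector $\xi$.

Let $J_0,\dots,J_{D-1}$ be conditionally independent given $\xi$, with $\mathbb P\{J_i=j\mid\xi\}=w_j^i(\xi)$ for $0\le j\le m$. Define

$$\mathcal F_i:=\sigma(\Pi_{V_i}\xi,J_0,\dots,J_{i-1}),\qquad H_i:=H(\mathbb E[\xi\mid\mathcal F_i]),\qquad 0\le i\le D.$$

*Step 1: the optimality condition.* We show that

$$\mathbb E\big(G(x_i,\xi)-g_i\big)_+\le3\delta+\mathbb E(H_{i+1}-g_i)_+. \tag{8}$$

Parametrize the segment from $u_i$ to $u^*$ by $[0,1]$. Along it, the second derivative of $L_{g_i}$ is at most $\gamma\sum_j\mathbb E(\ell_j(u^*,\xi)-\ell_j(u_i,\xi))^2\le\Gamma$. If the initial derivative were below $-\delta$, a step of length $\delta/\Gamma$ would contradict (a). Hence

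$$\mathbb E\sum_{j\ge1}w_j^i\,\ell_j(u_i,\xi)\le\delta+\mathbb E\sum_{j\ge1}w_j^i\,\ell_j(u^*,\xi).$$

The entropy of $w^i(\xi)$ is at most $\log(m+1)=\gamma\delta$, and $\beta\le b(x_i)$ for $u_i=(A,\beta)$. Therefore, pointwise,

$$(G(x_i,\xi)-g_i)_+\le\delta+\sum_{j\ge1}w_j^i\,(\ell_j(u_i,\xi)-g_i).$$

Put $\ell_j^*:=\ell_j(u^*,\cdot)$ if $b_j(x^*)\le B$, and $\ell_j^*:=0$ otherwise. Each $\ell_j^*$ is affine and at most $H$. Moreover,

$$\ell_j(u^*,\xi)\le\ell_j^*(\xi)+\sum_l(a_l(x^*)^T\xi-B)_+,$$

and the last sum has mean at most $me^{-B^2/2}=\delta$. Combining the three displays gives

$$\mathbb E(G(x_i,\xi)-g_i)_+\le3\delta+\mathbb E\big[\mathbb I(J_i\ne0)\,(\ell^*_{J_i}(\xi)-g_i)\big].$$

Both $J_i$ and $g_i$ are $\mathcal F_{i+1}$-measurable. We may thus replace $\ell_{J_i}^*(\xi)$ by $\ell_{J_i}^*(\mathbb E[\xi\mid\mathcal F_{i+1}])$, which is at most $H_{i+1}$. This proves (8).

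*Step 2: the indices reveal little about the deleted directions.* Let $Z=Z_i$ and $z=\Pi_Z\xi$. We show that

$$\mathbb E\big|\mathbb E[z\mid\mathcal F_i]\big|\le\delta. \tag{9}$$

Since $Z\perp V_i$, we have $\mathcal F_i\subset\sigma(\xi-z,J_0,\dots,J_{i-1})$. Conditioning on this larger field can only increase the left-hand side. For $\mathbf j=(j_0,\dots,j_{i-1})$, let $W_{\mathbf j}:=\prod_{l<i}w^l_{j_l}$. Integration by parts in $z$ bounds the left-hand side by

$$\mathbb E\sum_{\mathbf j}\big|\mathbb E[zW_{\mathbf j}\mid\xi-z]\big|\le\mathbb E\sum_{\mathbf j}|\nabla_zW_{\mathbf j}|\le\sum_{l<i}\mathbb E\sum_{j\ge0}|\nabla_zw_j^l| .$$

Let $a_j^l$ be the rows of $u_l$, with $a_0^l=0$. As $g_l$ does not depend on $z$,

$$\nabla_zw_j^l=\gamma w_j^l\,\Pi_Z\Big(a_j^l-\sum_{j'}w_{j'}^la_{j'}^l\Big).$$

We have $Z\perp V_{l+1}$ for $l<i$. The Cauchy–Schwarz inequality and (3) give

$$\mathbb E\sum_j|\nabla_zw_j^l|\le2\gamma\,\mathbb E\sum_jw_j^l|\Pi_Za_j^l|\le2\gamma\sqrt{2\lambda Dk_0}=\delta/D .$$

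This proves (9).

Since $H$ is convex and 1-Lipschitz, $H_i\le\mathbb E[H^{Z_i}\mid\mathcal F_i]+|\mathbb E[z\mid\mathcal F_i]|$. The function $g_i$ is $\mathcal F_i$-measurable, so (7) and (9) yield

$$\mathbb E(H_i-g_i)_+\le7\delta. \tag{10}$$

*Step 3: one candidate is good.* We use an energy increment argument, as in weak regularity lemmas [15]. The sequence $(H_i)$ is a nonnegative submartingale. Hence

$$\sum_{i<D}\|H_{i+1}-H_i\|_2^2\le\sum_{i<D}\big(\|H_{i+1}\|_2^2-\|H_i\|_2^2\big)\le\|H\|_2^2\le1 .$$

For some $i$ we thus have $\|H_{i+1}-H_i\|_2\le\delta$. For this $i$, inequalities (7), (8) and (10) give

$$\mathbb E\big(G(x_i,\xi)-H^{Z_i}\big)_+\le17\delta.$$

By Lemma 1 and Markov's inequality,

$$\mathbb P\{G(x_i,\xi)>\varepsilon\}\le\mathbb P\{H^{Z_i}>0\}+17\delta/\varepsilon\le\eta+\varepsilon/2 .$$

If the final estimates are accurate, $x_i$ passes the test, and every candidate that passes has the required properties.

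*Step 4: the cost.* The squared diameter of $\mathcal K$ is at most $m(4+B^2)$. The sampled gradients of $L_g$ have second moment at most $d+1$. The average of $N$ projected stochastic gradient iterates therefore has expected optimality gap at most $\sqrt{m(4+B^2)(d+1)/N}$ [24]. In (b), $N$ samples give expected error at most $\sqrt{m/N}$.

By Markov's inequality, a number $N$ polynomial in $m$, $d$ and $1/\lambda$ makes each step fail with probability at most $1/(4D)$. Our path then succeeds with probability at least $1/2$. Build $\lceil\log_2(2/\alpha)\rceil$ independent trees. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(T/\alpha))$ further samples test all $T$ candidates accurately with probability at least $1-\alpha/2$.

All subspaces have dimension at most $D/\lambda=(\gamma D)^{O(D)}$. Thus $N_V\le(\gamma D)^{O(D^2)}$ and $|\mathcal N(V)|\le(3N_V/\delta)^{N_V}$. Since the depth is $D=O(\varepsilon^{-4})$, the bound (6) follows. $\square$

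Bisection on $t$ gives a solution whose cost exceeds $f^*$ by at most any prescribed amount.

## 5 Bilinear chance constraints

We now turn to the model of [8, Section 5]:

$$\min\ f(x)\qquad s.t.\quad p_0(x)=\mathbb P\{M(x)\xi_1\ge\xi_2\mathbf e_m\}\ge1-\eta,\quad x\in X, \tag{11}$$

where the matrix $M(x)$ is affine in $x$.

**Assumption 2.** *We have $0<\eta\le1/2$. The vector $\xi_1$ is normal, possibly with singular covariance. The scalar $\xi_2$ is normal, independent of $\xi_1$, and has standard deviation $\sigma_2>0$. For all $x\in X$, each component of $M(x)\xi_1-\xi_2\mathbf e_m$ has standard deviation at most $\rho\sigma_2$.*

**Corollary 1** *Under Assumption 2, Theorem 1 holds for (11) with the conclusion $p_0(\hat x)\ge1-\eta-\varepsilon$, and with $\varepsilon/(2\rho)$ in place of $\varepsilon$ in (6).*

*Proof.* Divide all rows by $\rho\sigma_2$, so that Assumption 1 holds. Then $G(x,\xi)$ is the sum of $\xi_2/(\rho\sigma_2)$ and an independent variable, so its density is at most $\rho$. Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/(2\rho)$. Since $\rho\ge1$, we get $p_0(\hat x)\ge1-\eta-\varepsilon'-\rho\varepsilon'\ge1-\eta-\varepsilon$. $\square$

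A simple reduction shows that one cannot do without both the noise and the tolerance.

**Proposition 1** *Fix $\eta\in(0,1/2]$ and $p\in(0,1-\eta]$. Given a feasible instance of (1) that satisfies Assumption 1, it is NP-hard to find $x\in X$ with $p_0(x)\ge p$.*

*Proof.* For every constant $C$, it is NP-hard to distinguish set cover instances with optimum at most $k$ from those with optimum above $Ck$ [3]. Let $X\subset[0,1]^m$ be the polytope of fractional covers. Choose a rational $q$ with $1-\eta\le\Phi(q)^k\le1-\eta/2$, and take the rows $x_j\xi_j\le qx_j$ with independent standard normal $\xi_j$. Then $p_0(x)=\Phi(q)^{|\mathrm{supp}\,x|}$. A cover of size at most $k$ is feasible. Conversely, if $p_0(x)\ge p$, the support of $x$ is a cover of size at most $k\log p/\log(1-\eta/2)$. $\square$

## 6 Hard instances

The *randomized exponential time hypothesis* (rETH) is the randomized form of the hypothesis of [17]. It asserts that, for some $c>0$, no bounded-error algorithm decides 3SAT with $\nu$ variables in time $O(2^{c\nu})$. As in [1], we obtain a quasi-polynomial lower bound from a reduction of subexponential size.

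The starting point is a standard link between two-prover games and quadratic programs (cf. [4]).

**Lemma 4** *For every $\delta_1\in(0,1)$ there are a constant $C_1$ and a polynomial-time map from 3SAT formulas with $\nu$ variables to polytopes $\mathcal P\subset R^{n_0}$, given as linear images of explicit polytopes, with $\nu\le n_0\le\nu^{C_1}$ and the following properties. If the formula is satisfiable, $\mathcal P$ contains a point $z^*$ with $|z^*|=1$ and $\max_I(z_I^*)^2\le C_1/n_0$. Otherwise, $|z|^2\le\delta_1$ for all $z\in\mathcal P$.*

*Proof.* The PCP and parallel repetition theorems [2, 28] turn the formula into a biregular bipartite graph with label sets of constant size. Each edge $e$ carries a map $\pi_e$ from left labels to right labels, and is satisfied if $\pi_e$ sends the label of its left end to that of its right end. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a fraction $\delta_1$. By taking copies, we may assume that the set $W$ of right vertices has at least $\nu$ elements.

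Give each vertex $v$ a probability vector $y_v$ on its labels. For each edge $e=(v,w)$, require that the image of $y_v$ under $\pi_e$ be $y_w$. Let $\mathcal P$ consist of the resulting vectors $z=|W|^{-1/2}(y_w)_{w\in W}$.

A perfect labeling gives $z^*$. For any $z\in\mathcal P$, independent labels drawn from the $y_v$ satisfy the edge $(v,w)$ with probability $|y_w|^2$. The expected fraction of satisfied edges is therefore $|z|^2$. $\square$

**Theorem 2** *Fix $\eta\in(0,1/2]$ and assume rETH. There are positive constants $\rho$, $c$ and $\varepsilon_0$, depending only on $\eta$, such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0)$. Consider feasible instances of (11) that satisfy Assumption 2, with $f=0$, a rational polytope $X$, and input length $S$. No randomized algorithm with running time $\exp\big((\log S)^{c\varepsilon^{-1/18}}\big)$ finds, with probability at least $2/3$ on every such instance, a point $x\in X$ with $p_0(x)\ge1-\eta-\varepsilon$.*

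*Proof.* We encode $z\in R^{n_0}$ in a polynomial of degree $r$ in about $rn_0^{1/r}$ normal variables. The rows will be tangent planes of a convex function built from this polynomial.

The integer $r\ge2$ is fixed at the end. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $\eta$. The symbol $o(1)$ refers to $\nu\to\infty$ with $r$ fixed.

*Step 1: a one-dimensional gadget.* Choose $q$ with $\Phi(q)>1-\eta$. For $\sigma>0$, put

$$h(y):=\sigma(y-q)_+,\qquad h'(y):=\sigma\,\mathbb I(y>q),\qquad\psi(v):=\Phi(c_\sigma-v).$$

Here $c_\sigma$ is determined by $\mathbb E\psi(h(\omega_0))=1-\eta$, where $\omega_0$ is standard normal. Let

$$\kappa:=\mathbb E\big[\psi''(h(\omega_0))\,h'(\omega_0)^2\big]=\sigma\int_0^\infty\psi''(v)\,\varphi(q+v/\sigma)\,dv .$$

As $\sigma\to\infty$, the number $c_\sigma$ tends to the solution $c_\infty$ of $\Phi(c_\infty)\Phi(q)=1-\eta$, and $\kappa/\sigma\to\varphi(q)\varphi(c_\infty)>0$. Fix $\sigma$ with $\kappa>0$, and apply Lemma 4 with $\delta_1=\kappa/(32\sigma^2)$.

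*Step 2: a convex function that encodes $z^*$.* Let $k=\lceil n_0^{1/r}\rceil$, so that $k^r\le2n_0$ for large $\nu$. After padding with zeros, index $z$ by $I=(i_1,\dots,i_r)\in\{1,\dots,k\}^r$. Draw independent random signs $\chi_I$. For a standard normal vector $\omega=(\omega^1,\dots,\omega^r)\in(R^k)^r$, independent of $\omega_0$, define

$$P_z(\omega):=\sum_I\chi_Iz_I\,\omega^1_{i_1}\cdots\omega^r_{i_r}.$$

Then $\mathbb EP_z=0$ and $\mathbb EP_z^2=|z|^2$. The convex set $\Omega:=\{\omega:|\omega^l|^2\le(1+1/r)k\text{ for all }l\}$ has probability $1-o(1)$.

Suppose that the formula is satisfiable, and write $P=P_{z^*}$. For fixed unit vectors $v^1,\dots,v^r$, the value $P(v^1,\dots,v^r)$ is a sum of random signs whose squared coefficients add up to at most $Ck^{-r}$. The unit sphere has a $1/(2r)$-net of size at most $(1+4r)^k$. The maximum of $|P|$ over unit vectors is at most twice its maximum over the product of these nets. By Hoeffding's inequality, with probability at least $0.9$ over the signs,

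$$|P(v^1,\dots,v^r)|\le Cr\,k^{(1-r)/2}\,|v^1|\cdots|v^r|\qquad\text{for all }v^1,\dots,v^r. \tag{12}$$

Assume (12). On $\Omega$, it gives $|\nabla P|\le Cr^{3/2}$ and bounds the operator norm of $\nabla^2P$ by $C_2r^2/\sqrt k$, where $C_2$ depends only on $\eta$. Put

$$Q(\omega):=C_2r^2\,(|\omega|^2-rk)/\sqrt k .$$

Then $P+Q$ has mean zero and is convex on $\Omega$.

On $\Omega$, the polynomial $P$ agrees with a globally $Cr^{3/2}$-Lipschitz function. All its moments are bounded for fixed $r$, by hypercontractivity [18], so the complement of $\Omega$ contributes $o(1)$ to them. Gaussian concentration thus gives $\|P\|_3\le Cr^{3/2}$. Consequently, for some $K=Cr^3\ge1$,

$$\|P\|_3\le K,\qquad\|Q\|_3\le K,\qquad|\nabla(P+Q)|\le K\ \text{ on }\Omega. \tag{13}$$

The definitions of $Q$ and $K$ do not involve $z^*$, and we use them for every formula. Let $s:=\theta K^{-3}$, where $\theta\in(0,1)$ is a small constant depending only on $\eta$. Put

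$$\xi=(\omega_0,\omega),\qquad Y:=\omega_0+sQ(\omega),\qquad G_0:=h(Y).$$

*Step 3: the instance.* Let $\zeta(\xi)$ be obtained by rounding each coordinate of $\xi$ toward zero to a multiple of $1/k$. Thus $|\xi-\zeta(\xi)|=o(1)$ uniformly. Let $\zeta^1,\dots,\zeta^m$ be the values of $\zeta$ that lie in $[-k,k]\times\Omega$, and let $\pi_j:=\mathbb P\{\zeta(\xi)=\zeta^j\}$. Then $\sum_j\pi_j=1-o(1)$ and $\log m\le Crk\log k$.

Write $\hat{\mathbb E}F:=\sum_j\pi_jF(\zeta^j)$. The rounded coordinates are independent and centered, with variance at most one. Hence $\hat{\mathbb E}P_z^2\le|z|^2$ for all $z$.

The decision is $x=(z,(v_j,a_j)_{j\le m})$, and we view $v$ as the function $\zeta^j\mapsto v_j$. The set $X$ is defined by

$$z\in\mathcal P,\qquad|a_j|\le2\sigma,\quad j=1,\dots,m, \tag{14a}$$
$$\hat{\mathbb E}\big(v-G_0-sh'(Y)P_z\big)^2\le\kappa s^2/32, \tag{14b}$$
$$\hat{\mathbb E}\big[\psi(G_0)+\psi'(G_0)(v-G_0)\big]\le1-\eta-\kappa s^2/4. \tag{14c}$$

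With an independent standard normal $\xi_2$, the rows of the chance constraint are

$$c_\sigma-v_j-a_j^T(\xi-\zeta^j)\ge\xi_2,\qquad j=1,\dots,m.$$

This has the form (11) with $\xi_1=(1,\xi)$, and Assumption 2 holds with $\rho=\sqrt{1+4\sigma^2}$. We have

$$p_0(x)=\mathbb E\,\psi\big(\max_j\{v_j+a_j^T(\xi-\zeta^j)\}\big). \tag{15}$$

*Step 4: a short vector $z$ gives a low probability.* Let $x\in X$ with $|z|^2\le\delta_1$. By (14b) and the triangle inequality, $\hat{\mathbb E}(v-G_0)^2\le\kappa s^2/8$. In (15), keep only the row with $\zeta^j=\zeta(\xi)$. The function $\psi$ is decreasing, and $|\psi'|,|\psi''|\le1$. Taylor's formula and (14c) give, for large $\nu$,

$$p_0(x)\le\hat{\mathbb E}\psi(v)+o(1)\le1-\eta-\frac{\kappa s^2}4+\frac{\kappa s^2}{16}+o(1)<1-\eta-\frac{\kappa s^2}8. \tag{16}$$

*Step 5: a satisfiable formula gives a feasible instance.* Assume (12), and define

$$G^*:=h\big(\omega_0+s(P+Q)\big)+\tau$$

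for a constant $\tau$ chosen as follows. The function $\mu(\tau,y):=\mathbb E\psi(h(\omega_0+y)+\tau)$ satisfies $\mu(0,0)=1-\eta$ and $\partial_\tau\mu(0,0)<0$. Its second derivative in $y$ is uniformly bounded, since it is a Gaussian convolution of a bounded function. As $P+Q$ is centered, $\mathbb E\psi(G^*)=\mu(\tau,0)+O(s^2K^2)$. For small $\theta$, we can therefore choose $\tau=O(s^2K^2)$ with

$$\mathbb E\psi(G^*)=1-\eta+\kappa s^2/16. \tag{17}$$

The function $G^*$ is convex on $R\times\Omega$. Take $z=z^*$ and $v_j=G^*(\zeta^j)$, and let $a_j$ be the subgradient at $\zeta^j$ given by the chain rule. By (13), $|a_j|\le\sqrt2\,\sigma$. These tangent planes lie below $G^*$ on $R\times\Omega$. So (15) and (17) give $p_0(x)>1-\eta$ for large $\nu$.

It remains to check (14b) and (14c). Write $G^*-G_0=sh'(Y)P+E$. Then

$$|E-\tau|\le\sigma s|P|\,\mathbb I(|Y-q|\le s|P|).$$

Given $\omega$, the variable $Y$ has bounded density. Using (13) and $sK^3=\theta$, we obtain

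$$\mathbb E[E^2]=O(\theta s^2),\qquad\mathbb E|G^*-G_0|^3=O(\theta s^2). \tag{18}$$

The function $y\mapsto\mathbb E[\psi''(h(\omega_0+y))h'(\omega_0+y)^2]$ is also a Gaussian convolution of a bounded function, so it equals $\kappa+O(|y|)$. Hence

$$\mathbb E[\psi''(G_0)h'(Y)^2P^2]=\kappa+O\big(s\,\mathbb E[|Q|P^2]\big)=\kappa+O(\theta).$$

By Taylor's formula and (18),

$$\mathbb E\psi(G^*)=\mathbb E\big[\psi(G_0)+\psi'(G_0)(G^*-G_0)\big]+\kappa s^2/2+O(\sqrt\theta\,s^2).$$

In view of (17) and (18), we can fix $\theta$ so small that

$$\mathbb E[E^2]\le\kappa s^2/256,\qquad\mathbb E\big[\psi(G_0)+\psi'(G_0)(G^*-G_0)\big]\le1-\eta-\kappa s^2/3 .$$

Replacing $\mathbb E$ by $\hat{\mathbb E}$ changes both quantities by $o(1)$. Indeed, rounding changes $\omega_0$, $P$ and $Q$ by $o(1)$ on $R\times\Omega$, by the gradient bounds. It changes $h'(Y)$ with probability $o(1)$, and all moments stay bounded for fixed $r$. Thus (14b) and (14c) hold.

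*Step 6: the size.* In Step 5, the norm constraints in (14a) and (14b) hold with a factor $\sqrt2$ to spare. By [5], each can be replaced by a polynomial-size lifted linear system that implies it and retains this point. The other inequalities in Steps 4 and 5 have a margin independent of $\nu$, so the coefficients can be rounded to rationals. We obtain a polytope and an instance of length $S$, built in time $\mathrm{poly}(S)$, with

$$\log S\le Crk\log k\le\nu^{2C_1/r}$$

for large $\nu$.

The gap $\kappa s^2/8$ equals $c'r^{-18}$, where $c'>0$ depends only on $\eta$. Take $r=\lfloor(c'/\varepsilon)^{1/18}\rfloor$, and choose $\varepsilon_0$ so that $r\ge4C_1$.

Suppose that an algorithm as in the statement runs in time $\exp((\log S)^{r/(4C_1)})\le\exp(\sqrt\nu)$. Run it for this long, and accept the formula if it returns a point of $X$ with $|z|^2>\delta_1$. By Lemma 4, an unsatisfiable formula is never accepted. By Step 5 and (16), a satisfiable one is accepted with probability at least $0.9\cdot2/3$. This contradicts rETH. Finally, $r/(4C_1)\ge c\varepsilon^{-1/18}$ for a suitable $c>0$. $\square$

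## 7 Conclusions

For $\eta\le1/2$, joint normal chance constraints with any number of rows can be optimized globally with quasi-polynomially many convex subproblems, up to fixed tolerances in the probability and in the normalized rows. As in PSAA, the allowance for violation depends on only part of the random vector. In the normal bilinear model, a common noise of fixed relative size removes the tolerance on the rows.

Under rETH, the form $\exp\big((\log S)^{\mathrm{poly}(1/\varepsilon)}\big)$ of the running time cannot be improved for that model, although the powers of $1/\varepsilon$ in our two bounds differ. These are complexity results, and the enumeration in Definition 1 is far too large for practical use. The proofs rely on normality, and we leave open the case of the uniform coefficients used in the experiments of [8].

## References

1. Aaronson, S., Impagliazzo, R., Moshkovitz, D.: AM with multiple Merlins. In: IEEE Conference on Computational Complexity, pp. 44–55 (2014)
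2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM **45**(3), 501–555 (1998)
3. Bellare, M., Goldwasser, S., Lund, C., Russell, A.: Efficient probabilistically checkable proofs and applications to approximation. In: ACM Symposium on Theory of Computing, pp. 294–304 (1993)
4. Bellare, M., Rogaway, P.: The complexity of approximating a nonlinear program. Mathematical Programming **69**, 429–441 (1995)
5. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Mathematics of Operations Research **26**(2), 193–205 (2001)
6. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Mathematical Programming **102**(1), 25–46 (2005)
7. Chen, R., Jiang, N.: Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957 (2026)
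8. Cheng, J., Gicquel, C., Lisser, A.: Partial sample average approximation method for chance constrained problems. Optimization Letters **13**(4), 657–672 (2019)
9. Cheng, J., Lisser, A.: A second-order cone programming approach for linear programs with joint probabilistic constraints. Operations Research Letters **40**(5), 325–328 (2012)
10. Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Annals of Statistics **41**(6), 2786–2819 (2013)
11. Dadush, D., Garg, S., Lovett, S., Nikolov, A.: Towards a constructive version of Banaszczyk's vector balancing theorem. Theory of Computing **15** (2019)
12. Daskalakis, C., De, A., Diakonikolas, I., Moitra, A., Servedio, R.A.: A polynomial-time approximation scheme for fault-tolerant distributed storage. In: ACM-SIAM Symposium on Discrete Algorithms (2014)
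13. De, A., Nadimpalli, S., O'Donnell, R., Servedio, R.A.: Sparsifying suprema of Gaussian processes. arXiv:2411.14664 (2024)
14. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Mathematica Scandinavica **53**, 281–301 (1983)
15. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**(2), 175–220 (1999)
16. Henrion, R., Strugarek, C.: Convexity of chance constraints with independent random variables. Computational Optimization and Applications **41**(2), 263–276 (2008)
17. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. Journal of Computer and System Sciences **62**(2), 367–375 (2001)
18. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
19. Jiang, N., Xie, W.: ALSO-X and ALSO-X+: better convex approximations for chance constrained programs. arXiv:2012.04763 (2020)
20. Kataoka, S.: A stochastic programming model. Econometrica **31**, 181–196 (1963)
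21. Li, Z., Jiang, N., Jiang, R.: Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129 (2026)
22. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM Journal on Optimization **19**(2), 674–699 (2008)
23. Miller, B.L., Wagner, H.M.: Chance constrained programming with joint constraints. Operations Research **13**(6), 930–945 (1965)
24. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization **19**(4), 1574–1609 (2009)
25. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM Journal on Optimization **17**(4), 969–996 (2006)
26. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5. École Polytechnique (1981)
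27. Prékopa, A.: Stochastic Programming. Kluwer (1995)
28. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing **27**(3), 763–803 (1998)
29. Zhang, H., Lisser, A.: Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403 (2026)
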